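# Inconsistency of Gaussian Process Regression under Adaptive Sampling in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression on a metric space is consistent throughout the reproducing kernel Hilbert space (RKHS) of the prior, provided the sampling points are sufficiently dense and independent of the noise. In Bayesian optimization and active learning, however, each point depends on earlier observations. We show that this dependence can destroy consistency whatever kernel is used. For every continuous, positive definite kernel on every compact metric space of covering dimension at least three, we construct a dense adaptive design under which the posterior variance vanishes uniformly while the posterior mean is almost surely unbounded in $L^1$. This happens with correctly specified noise when the unknown function equals the prior mean, and also for a residual subset of the RKHS. Every isotropic kernel fails already in the plane, whereas the Laplacian kernel on an interval remains consistent. Finally, every compact metric space carries a non-Gaussian prior that is almost surely uniformly consistent at every continuous function under every sufficiently dense adaptive design.

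**Keywords:** Gaussian process, regression, adaptive design, posterior consistency, covering dimension

## 1. Introduction

GP regression is often used to decide where to measure next. The posterior is then computed as if the sampling points had been fixed in advance. This is correct Bayesian practice, because the sampling rule cancels from the likelihood. Whether the posterior converges to a given unknown function is a separate question.

For sampling points that are independent of the noise, Koepernik and Pfaff (2021) answered it in great generality. They require a separable metric domain, a continuous kernel, and a sampling sequence that visits every open set infinitely often. The posterior variance then vanishes, and the posterior mean converges to every function that differs from the prior mean by an element of the RKHS.

Their result on the variance is deterministic, so it extends to adaptive sampling. Convergence of the mean for a function drawn from the prior extends as well. One might therefore expect the whole theorem to extend, at least for well-chosen kernels. The classical obstacle, due to Lai and Wei (1982), is an adaptive design that makes noise look like a slope in linear regression. A GP with rough sample paths has no slope to be misled about, which suggests that sufficiently rough kernels are safe.

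We prove that in dimension three and higher, no kernel is safe. The reason is a hidden differentiability. However rough the GP is, its averages over the level sets of a suitable function are mean-square differentiable in the level. This follows from dimension theory and the smoothing property of the Radon transform, and it allows a construction of Lai–Wei type to be run on whole level sets. In the plane, a different argument covers all isotropic kernels.

We also show that the failure is not inherent in Bayesian inference. Every compact metric space carries a log-supermodular prior on continuous functions, and this prior is consistent under adaptive sampling without any RKHS condition.

Section 2 fixes the model, Section 3 states the results, and Section 4 relates them to the literature. Sections 5 to 7 prove the negative results and Section 8 the positive ones. Section 9 discusses open questions, and Appendix A provides the necessary dimension theory.

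## 2. Setup and Model

Throughout, $T$ is a compact metric space. The kernel $K\colon T\times T\to\mathbb R$ is continuous, symmetric and positive definite, meaning that its Gram matrix at distinct points is strictly positive definite. We denote its RKHS, which is separable, by $H$ and put $K_x:=K(\cdot,x)$. The prior mean $m\colon T\to\mathbb R$ and the noise variance $\sigma^2\colon T\to(0,\infty)$ are continuous. An unknown function $f_0$ is observed through
$$y_i=f_0(t_i)+\varepsilon_i,\qquad i\in\mathbb N,$$
where, given $t_i$ and the past, $\varepsilon_i\sim\mathcal N(0,\sigma^2(t_i))$.

**Definition 1** *A* design *specifies each $t_i$ as a Borel function of $y_1,\dots,y_{i-1}$ and of an auxiliary random variable that is independent of the standardized noise. It is* recurrently dense *if, for all values of these inputs, every non-empty open set contains $t_i$ for infinitely many $i$.*

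A design has access to $f_0$ only through the observations. Under the prior $\mathcal{GP}(m,K)$ and any design, the posterior is a GP with mean and covariance
$$\widehat f_n(t)=m(t)+\boldsymbol K(t,\boldsymbol t_n)\boldsymbol B_n^{-1}(\boldsymbol y_n-\boldsymbol m(\boldsymbol t_n)),\qquad k_n(t,s)=K(t,s)-\boldsymbol K(t,\boldsymbol t_n)\boldsymbol B_n^{-1}\boldsymbol K(\boldsymbol t_n,s).$$
Here $\boldsymbol t_n=(t_i)_{i\le n}$, $\boldsymbol y_n=(y_i)_{i\le n}$ and $\boldsymbol B_n=(K(t_i,t_j)+\delta_{ij}\sigma^2(t_i))_{i,j\le n}$. Put $\widehat v_n(t):=k_n(t,t)$. Proposition 10 of Koepernik and Pfaff (2021) states that
$$\sup_{t\in T}\widehat v_n(t)\longrightarrow0\tag{1}$$
for every fixed recurrently dense sequence. Hence (1) holds surely under every recurrently dense design.

**Remark 2** *If $f_0$ is replaced by a draw $f$ from the prior, then $\mathbb E|\widehat f_n(t)-f(t)|^2=\mathbb E\,\widehat v_n(t)\to0$ under every recurrently dense design. Our results show that this Bayesian guarantee does not transfer to the RKHS, or even to the prior mean.*

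## 3. Statement of Main Results

We write $\dim T$ for the covering dimension (Appendix A), which equals $d$ for a $d$-manifold. Our main theorem assumes no smoothness or stationarity of $K$.

**Theorem 3** *Suppose that $\dim T\ge3$, and let $Q$ be a Borel probability measure on $T$ with full support. There are a recurrently dense design and a dense $G_\delta$ set $\mathcal G\subset H$ containing $0$ such that the following hold whenever $f_0-m\in\mathcal G$.*

*(i) Almost surely, $\limsup_{n\to\infty}\int_T|\widehat f_n-f_0|\,\mathrm dQ=\infty$.*

*(ii) There are points $t\in T$ with $\limsup_{n\to\infty}\mathbb E|\widehat f_n(t)-f_0(t)|=\infty$. If $T$ is a manifold, these points form a dense $G_\delta$ subset of $T$.*

By (1), the posterior concentrates around its mean. Thus (i) implies that, along a subsequence, the posterior probability of every $L^1(Q)$-ball around $f_0$ tends to zero. Inflating the assumed noise variance by a constant factor does not help, since this has the same effect on $\widehat f_n$ as rescaling $K$.

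For isotropic kernels, two dimensions suffice.

**Theorem 4** *Let $T\subset\mathbb R^2$ have non-empty interior, let $K$ be the restriction of a continuous, stationary and isotropic kernel on $\mathbb R^2$, and let $\sigma^2$ be constant. There are a recurrently dense design and a dense $G_\delta$ set $\mathcal G\subset H$ containing $0$ such that, whenever $f_0-m\in\mathcal G$,*
$$\limsup_{n\to\infty}\|\widehat f_n-f_0\|_\infty=\infty\quad\text{almost surely.}$$

Neither theorem extends to dimension one.

**Proposition 5** *Let $T=[0,1]$, $K(s,t)=e^{-|s-t|}$ and $\sigma^2\equiv1$. Then $\|\widehat f_n-f_0\|_\infty\to0$ almost surely, for every continuous $f_0$ and every recurrently dense design.*

Consequently, $[0,1]^d$ admits an isotropic kernel that is uniformly consistent on its RKHS under all recurrently dense designs if and only if $d=1$. If the prior need not be Gaussian, dimension plays no role.

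**Theorem 6** *For every compact metric space $T$, there is a prior $\Pi$ on $C(T,\mathbb R)$ whose posterior $\Pi_n$ satisfies*
$$\int\|f-f_0\|_\infty\,\Pi_n(\mathrm df)\longrightarrow0\quad\text{almost surely}$$
*for every continuous $f_0$ and every recurrently dense design. This remains true if $\Pi_n$ is computed from the Gaussian likelihood while the actual noise only satisfies $\mathbb E[e^{\lambda\varepsilon_i}\mid t_i,\text{past}]\le e^{\lambda^2s^2/2}$ for some $s>0$ and all $\lambda\in\mathbb R$, $i\in\mathbb N$.*

## 4. Comparison with Prior Work

Theorem 3 keeps every hypothesis of Theorem 3 of Koepernik and Pfaff (2021) except independence of the sampling points from the noise, and part (ii) negates its conclusion on the mean. Their proof passes from almost every function to every RKHS element using linearity of the estimator and the Cameron–Martin theorem. Linearity is lost once the design reacts to the data, and our result shows that no other argument can replace it. For GP-based sequential design with functions drawn from the prior, see Bect et al. (2019).

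The closest earlier work is finite-dimensional. Lai and Wei (1982, Example 1) made the least squares slope inconsistent by moving the covariate in proportion to the average past noise. The recursion in Proposition 12 adapts this idea. Sternby (1977) proved consistency for almost every parameter by a Bayesian argument, and Nassiri-Toussi and Ren (1994) showed that the exceptional set in such arguments can be non-empty. The contrast between almost sure consistency and generic inconsistency goes back to Freedman (1965).

For kernels, the standard guarantees under adaptive sampling bound the error by $\widehat v_n^{1/2}$ times a factor that grows with the information gain (Chowdhury and Gopalan, 2017; Whitehouse et al., 2023). Vakili et al. (2021) asked how far this factor can be reduced. Lattimore (2023) showed that it cannot be removed in general, and Hu and Simchi-Levi (2026) gave a kernel with two-dimensional inputs for which no polylogarithmic factor suffices. Those lower bounds are quantitative and concern confidence widths for particular kernels. Theorem 3 gives no rate, but it holds for every kernel and shows that the error itself is unbounded along a single dense design.

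Theorem 6 is a regression analogue of the everywhere consistent tail-free priors of Freedman (1963). It uses the lattice condition of Fortuin et al. (1971). For one prior, it removes both the RKHS condition and knowledge of the noise variance, two restrictions highlighted by Koepernik and Pfaff (2021, Section 7).

## 5. Reduction to Finitely Many Observations

Subtracting $m$ from the observations, we assume $m=0$ from now on. On $H$, define
$$\langle f,g\rangle_n:=\langle f,g\rangle_H+\sum_{i\le n}\frac{f(t_i)g(t_i)}{\sigma^2(t_i)}.$$
For $y\in\mathbb R^n$, let $S_ny\in H$ be determined by
$$\langle S_ny,g\rangle_n=\sum_{i\le n}\frac{y_i\,g(t_i)}{\sigma^2(t_i)},\qquad g\in H.\tag{2}$$
Then $\widehat f_n=S_n\boldsymbol y_n$. The functional $J(f):=\|f\|_H^2+\sum_{i\le n}(f(t_i)-y_i)^2/\sigma^2(t_i)$ satisfies
$$J(f)=J(S_ny)+\|f-S_ny\|_n^2.\tag{3}$$

The next lemma shows that only the part of the noise revealed by the design matters.

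**Lemma 7** *Let $f_0\in H$ and $p<n$. Let $\mathcal E$ be a $\sigma$-algebra for which $t_1,\dots,t_n$ are measurable, and given which $(\varepsilon_i/\sigma(t_i))_{p<i\le n}$ has covariance at most the identity. Put $\bar y_i:=0$ for $i\le p$, $\bar y_i:=\mathbb E[\varepsilon_i\mid\mathcal E]$ for $i>p$, and $\bar f:=S_n\bar y$. If $\Lambda$ is an $\mathcal E$-measurable linear functional with $|\Lambda f|\le C\|f\|_H$, then*
$$\big(\mathbb E\,|\Lambda(\widehat f_n-f_0-\bar f)|^2\big)^{1/2}\le C\big(\|f_0\|_H+\sqrt p+1\big).$$

**Proof** Write $\Lambda=\langle\cdot,g\rangle_n$, where $g$ is $\mathcal E$-measurable and $\|g\|_n\le C$. By (2),
$$\Lambda(\widehat f_n-f_0-\bar f)=-\langle f_0,g\rangle_H+\sum_{i\le p}\frac{\varepsilon_ig(t_i)}{\sigma^2(t_i)}+\sum_{p<i\le n}\frac{(\varepsilon_i-\bar y_i)g(t_i)}{\sigma^2(t_i)}.$$
Apply Cauchy–Schwarz to the first two terms. The third is conditionally centred with variance at most $\|g\|_n^2$. ■

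**Definition 8** *A seminorm $\|\cdot\|_*\le\|\cdot\|_\infty$ is* unstable *if, for all $f_0\in H$, $p\in\mathbb N$ and $M,\delta>0$, every design for the first $p$ steps can be continued to a deterministic time $n$ such that $\mathbb P_{f_0}(\|\widehat f_n-f_0\|_*>M)\ge1-\delta$.*

Here the continuation may depend on $f_0$. The following lemma removes this dependence.

**Lemma 9** *Given countably many unstable seminorms, there are a recurrently dense design and a dense $G_\delta$ set $\mathcal G\subset H$ containing $0$ with the following property. For each $f_0\in\mathcal G$ and each of the seminorms, $\|\widehat f_n-f_0\|_*\to\infty$ in probability along a deterministic subsequence.*

**Proof** Fix a deterministic recurrently dense sequence $(s_j)$ and a countable dense set $H_0\subset H$ containing $0$. List all pairs $(f_j,\|\cdot\|_{(j)})$ of an element of $H_0$ and one of the seminorms, each infinitely often. In round $j$, sample $s_j$. Then continue as in Definition 8 for the $j$th pair, with $M=j$ and $\delta=1/j$, up to a time $n_j$. This design is recurrently dense.

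Consider the joint law of the auxiliary variable and the first $n_j$ observations. The Kullback–Leibler divergence between its versions under $f_0$ and $f_j$ is at most $n_j\|f_0-f_j\|_\infty^2/(2\min\sigma^2)$. By Pinsker's inequality, $f_j$ has an open neighbourhood $U_j\subset H$ on which
$$\mathbb P_{f_0}\big(\|\widehat f_{n_j}-f_0\|_{(j)}>j-1\big)\ge1-2/j.$$
For each seminorm and each $k$, the union of the sets $U_j$ with $j\ge k$ that belong to this seminorm is open and contains $H_0$. Let $\mathcal G$ be the intersection of these countably many unions. ■

Divergence in probability along a subsequence implies that the limit superior is almost surely infinite, and that the expectations are unbounded.

## 6. Divergence of Posterior Mean in Dimension Three and Higher

**Definition 10** *Let $B\subset T$ be compact, and let $u_0,u\in H$ with $u_0>0$ on $B$. Put $\phi(x):=K_x/u_0(x)$ and $B_a:=\{x\in B: u(x)=au_0(x)\}$. Let $\mathcal C_a\subset H$ consist of the integrals $\int\phi\,\mathrm d\mu$ over probability measures $\mu$ on $B_a$. A* differentiable slicing *of $B$ consists of such $u_0,u$ and a map $\Phi\colon[-a_0,a_0]\to H$, with $a_0>0$, that is norm differentiable at $0$ and satisfies $\Phi(a)\in\mathcal C_a$ for all $a$.*

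By the reproducing property,
$$\langle u_0,\Phi(a)\rangle_H=1,\qquad\langle u,\Phi(a)\rangle_H=a.\tag{4}$$

The next proof uses the classical fact that the Radon transform in $\mathbb R^3$ gains one derivative in $L^2$ (Natterer, 1986, Chapter II).

**Proposition 11** *Every compact subset of $T$ of dimension at least three contains a compact set with a differentiable slicing.*

**Proof** By Lemma A.1, the given set has a point $x_0$ around which all its closed balls have dimension at least three. Put $u_0:=K_{x_0}$, and let $B$ be such a ball on which $u_0>0$.

Let $(u_i)_{i\ge1}$ be dense in $H$. By positive definiteness, $K_x$ and $K_y$ are not proportional for $x\ne y$, so the functions $u_i/u_0$ separate the points of $B$. By Lemma A.2, after renumbering, the image of
$$G:=(u_1,u_2,u_3)/u_0\colon B\to\mathbb R^3$$
has non-empty interior. Rescaling the $u_i$ and subtracting multiples of $u_0$, we may assume that it contains the closed unit ball.

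A continuous surjection between compact metric spaces has a Borel right inverse. Hence there is a Borel map $z\mapsto x(z)\in B$ on the unit ball with $G(x(z))=z$. Define $F(z):=\phi(x(z))$ for $|z|\le1$ and $F(z):=0$ otherwise. Although $F$ may be discontinuous, it lies in $L^2(\mathbb R^3;H)$.

For a unit vector $\theta$, let $R_\theta(a)$ be the integral of $F$ over the plane $\{z\cdot\theta=a\}$. The Fourier transform of $R_\theta$ is $\tau\mapsto\widehat F(\tau\theta)$. By polar coordinates and Plancherel's theorem for Hilbert-valued functions,
$$\int_{S^2}\int_{\mathbb R}\tau^2\|\widehat F(\tau\theta)\|^2\,\mathrm d\tau\,\mathrm d\theta=2\int_{\mathbb R^3}\|\widehat F(\xi)\|^2\,\mathrm d\xi<\infty.$$
Thus $R_\theta\in W^{1,2}(\mathbb R;H)$ for some $\theta$. For this $\theta$, the average $R_\theta(a)/(\pi(1-a^2))$ agrees almost everywhere on $(-1,1)$ with a continuous, almost everywhere differentiable function $\Psi$.

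Put $u:=\sum_{i=1}^3\theta_iu_i$. Then $\Psi(a)\in\mathcal C_a$ for almost every $a$. This extends to all $a\in(-1,1)$, because $\Psi$, $\phi$ and $u/u_0$ are continuous and the probability measures on $B$ are weakly compact. Choose a point $a_*$ at which $\Psi$ is differentiable, replace $u$ by $u-a_*u_0$, and put $\Phi(a):=\Psi(a_*+a)$. ■

**Proposition 12** *If the support of a probability measure $Q$ contains a compact set with a differentiable slicing, then $\|\cdot\|_{L^1(Q)}$ is unstable.*

**Proof** Fix $f_0$, $p$, $M$ and $\delta$. We use integers $L\ge R\ge4$ and $N$, and put
$$A:=\sqrt{L/R},\qquad N_k:=R^kN,\quad k=1,\dots,L.$$
Constants $c,C>0$ do not depend on $R$, $L$ or $N$. The symbols $o$ and $O$ refer to $N\to\infty$ with $R$ and $L$ fixed.

*Step 1: Quadrature.* There are numbers $\eta_r\to0$ such that, for all $|a|\le a_0$ and $r\in\mathbb N$, some $x_1,\dots,x_r\in B_a$ satisfy
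$$\Big\|\frac1r\sum_{i=1}^r\phi(x_i)-\Phi(a)\Big\|_H\le\frac{\eta_r}{\sqrt r}.\tag{5}$$
Indeed, given $\eta>0$, partition $B$ into finitely many Borel cells $E$ such that $\phi(E)$ has diameter at most $\eta$. Let $\mu$ represent $\Phi(a)$. From each cell, draw $\lfloor r\mu(E)\rfloor$ independent points according to $\mu(\cdot\mid E)$, and place the remaining points anywhere in $B_a$. The root mean square error is at most $\eta/\sqrt r+C_\eta/r$, uniformly in $a$. This proves (5).

*Step 2: The design.* Start with $a_1:=0$. In stage $k$, sample $N_k$ points $x_{k,i}\in B_{a_k}$ satisfying (5). From the observations $y_{k,i}$, compute
$$W_k:=\sum_i\frac{u_0(x_{k,i})^2}{\sigma^2(x_{k,i})},\qquad b_k:=\frac1{W_k}\sum_i\frac{(y_{k,i}-f_0(x_{k,i}))\,u_0(x_{k,i})}{\sigma^2(x_{k,i})}.$$
Let $a_{k+1}$ be a nearest point to $a_k-b_k/A$ in the finite set $N^{-1}\mathbb Z\cap[-a_0,a_0]$. Stop after stage $L$, at time $n=p+\sum_kN_k$.

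We have $cN_k\le W_k\le CN_k$, and the variables $\zeta_k:=\sqrt{W_k}\,b_k$ are independent standard Gaussians. Each $\zeta_k$ is one coordinate of the standardized noise of stage $k$, and the design ignores the orthogonal coordinates. Therefore Lemma 7 applies with $\mathcal E$ generated by the first $p$ steps and $\zeta_1,\dots,\zeta_L$. At the point $x_{k,i}$, we have $\bar y=b_ku_0(x_{k,i})$.

In Steps 3 and 4, we work on the event
$$\sum_{k<L}\zeta_k^2\ge L/2,\qquad\sum_{k\le L}\zeta_k^2\le2L,\tag{6}$$
whose probability tends to one as $L\to\infty$. Uniformly on this event, $a_k=O(N^{-1/2})$ and $A(a_k-a_{k+1})=b_k+O(N^{-1})$.

*Step 3: A steep function fits the noise.* Put $f^*:=A(u-a_{L+1}u_0)$. On $B_{a_k}$,
$$f^*/u_0=A(a_k-a_{L+1})=b_k+\sum_{j>k}b_j+O(N^{-1}).$$
By Young's convolution inequality and (6),
$$\sum_kN_k\Big(\sum_{j>k}b_j\Big)^2\le C\sum_k\Big(\sum_{j>k}R^{-(j-k)/2}|\zeta_j|\Big)^2\le\frac{CL}R=CA^2.$$
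Also $\|f^*\|_p\le CA$. For large $N$, the functional $J$ associated with $\bar y$ thus satisfies $J(f^*)\le CA^2$. With $h:=f^*-\bar f$, Equation (3) gives
$$\|\bar f\|_H\le C_1A,\qquad\|h\|_n\le C_1A,\tag{7}$$
where $C_1$ does not depend on $R$, $L$ or $N$.

*Step 4: The optimal fit is steep.* Put $d_k:=\langle h,\Phi(0)+a_k\Phi'(0)\rangle_H$. By (5), (7) and differentiability of $\Phi$ at $0$,
$$\frac1{N_k}\sum_i\frac{h(x_{k,i})}{u_0(x_{k,i})}=d_k+o(N^{-1/2}).$$
Jensen's inequality and (7) yield $\sum_kN_kd_k^2\le CA^2$ for large $N$. Since $(N_k)$ is increasing,
$$\langle h,\Phi'(0)\rangle_H^2\sum_{k<L}N_k(a_k-a_{k+1})^2=\sum_{k<L}N_k(d_k-d_{k+1})^2\le CA^2.$$
By (6), the sum on the left is at least $cL/A^2=cR$ for large $N$. Hence $|\langle h,\Phi'(0)\rangle_H|\le CA/\sqrt R$. On the other hand, (4) gives $\langle f^*,\Phi'(0)\rangle_H=A$. We now fix $R$ so large that
$$\langle\bar f,\Phi'(0)\rangle_H\ge A/2.\tag{8}$$

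*Step 5: Conclusion.* The vector $\Phi'(0)$ lies in the closed span of $\{K_x:x\in\operatorname{supp}Q\}$. The elements $\int K_x\psi(x)\,Q(\mathrm dx)$ with $\psi$ continuous are dense in this span, because any $f\in H$ orthogonal to all of them vanishes on $\operatorname{supp}Q$. Fix $\psi$ for which this element is within $1/(4C_1)$ of $\Phi'(0)$. Then (7) and (8) give $\int\bar f\psi\,\mathrm dQ\ge A/4$.

By Lemma 7, the variable $Z:=\int(\widehat f_n-f_0-\bar f)\psi\,\mathrm dQ$ has second moment bounded independently of $L$ and $N$. On the event (6),
$$\|\psi\|_\infty\,\|\widehat f_n-f_0\|_{L^1(Q)}\ge\tfrac14\sqrt{L/R}-|Z|.$$
Choosing first $L$ and then $N$ large finishes the proof. ■

**Proof of Theorem 3** Let $T_0$ be the core of $T$ from Lemma A.1. Consider the countably many closed balls of $T_0$ with positive rational radius and centre in a countable dense subset of $T_0$. Each has dimension at least three. For each, choose a probability measure $Q_j$ whose support is that ball. By Propositions 11 and 12, the $L^1$-seminorms of $Q$ and of all $Q_j$ are unstable. Lemma 9 provides the design and the set $\mathcal G$, and proves (i).

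For (ii), fix $f_0\in\mathcal G$ and put $e(t):=\sup_n\mathbb E|\widehat f_n(t)-f_0(t)|$. This function is lower semicontinuous by Fatou's lemma. By Fubini's theorem, it is unbounded on the support of every $Q_j$. Thus $\{t\in T_0:e(t)>k\}$ is open and dense in $T_0$ for every $k$. By Baire's theorem, $\{t\in T_0:e(t)=\infty\}$ is a dense $G_\delta$ subset of $T_0$. Each individual expectation is finite, so $e(t)=\infty$ is equivalent to the assertion in (ii). If $T$ is a manifold, then $T_0=T$. ■

## 7. Divergence of Posterior Mean in the Plane

In the plane, the Radon transform gains only half a derivative. We make up for this by exploiting many noise variables at once. Each round of the design has two batches, and the second merely repeats half of the first.

**Proof of Theorem 4** By Lemma 9, it suffices to show that $\|\cdot\|_\infty$ is unstable. We may assume that $\sigma^2=1$ and that $0$ is an interior point of $T$. By Bochner's theorem, $K(x,y)=\int e^{i\xi\cdot(x-y)}\lambda(\mathrm d\xi)$ for a finite, rotation invariant measure $\lambda$ that is not concentrated at $0$.

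Choose a smooth radial function $\varphi$, supported in $T$, with $\widehat\varphi\ge0$ and $\int|\xi|^2\widehat\varphi\,\mathrm d\lambda>0$. The self-convolution of a narrow bump will do. Put
$$u:=-\int K_x\,\partial_1\varphi(x)\,\mathrm dx\in H.$$
Then $u$ is smooth and odd in the first coordinate, and $\partial_1u(0)=\int\xi_1^2\widehat\varphi\,\mathrm d\lambda>0$. After rescaling the plane, $[-1,1]^2\subset T$ and $\partial_1u>0$ on this square.

If $\lambda$ has bounded support, then $x\mapsto K_x$ is a smooth map into $H$. With $u_0:=K_0$, point masses along the first axis then form a differentiable slicing near $0$, and Proposition 12 applies. We may therefore assume that
$$q(R):=\int_{|\xi|>R}|\xi|^{-1}\lambda(\mathrm d\xi)>0\quad\text{for all }R>0.$$

*Step 1: Parameters.* Fix $f_0$, $p$, $M$ and $\delta$, and let $\eta\le1/2$ be the reciprocal of an integer. Constants $c,C$ do not depend on $\eta$ or $R$. Since $Rq(R)\le\lambda(|\xi|>R)\to0$, there are arbitrarily large integers $R$ with
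$$q(R/\eta)\le\eta\,q(R).\tag{9}$$
Otherwise, $Rq(R)$ would increase along a geometric sequence. We let $R\to\infty$ through such integers and write $q=q(R)$. Choose a multiple $N$ of $R$ with $1\le Nq\le2$, and define $\Delta$ and $\ell>0$ by
$$\Delta:=N\ell^2=\frac1{\eta R}.$$
Then $R^2\ell^2\le Rq/\eta\to0$.

*Step 2: The design.* For $j=1,\dots,R$, draw $N/R$ independent uniform points $b$ from $[(j-1)/R,j/R]$, and let $X_j$ consist of the corresponding pairs $(\pm\ell,b)$. The first batch samples $X:=\bigcup_jX_j$. On $X$, we have $c\ell\le|u|\le C\ell$. Put
$$\nu_j^2:=\sum_{x\in X_j}u(x)^2,\qquad\zeta_j:=\nu_j^{-1}\sum_{x\in X_j}|u(x)|\,(y_x-f_0(x)),\qquad\alpha:=c_0\sqrt{R/\Delta},$$
where the constant $c_0>0$ is so small that $\alpha\nu_j\le\sqrt{2/\pi}$. Let $s_j$ be the sign of $\zeta_j$, multiplied by a conditionally independent random sign with mean $\alpha\nu_j\sqrt{\pi/2}$. The second batch samples
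$$X':=\bigcup_j\{x\in X_j:s_ju(x)<0\}$$
once more, so that $n=p+3N$.

Given $X$ and the first $p$ steps, the $s_j$ are independent uniform signs with $\mathbb E[\zeta_j\mid s_j]=\alpha\nu_js_j$ and $\mathbb E[\zeta_j^2\mid s_j]=1$. Hence Lemma 7 applies with $\mathcal E$ generated by the first $p$ steps, $X$ and $(s_j)$. We have $\bar y=\alpha s_j|u|$ on $X_j$ in the first batch, and $\bar y=0$ in the second.

We now take $g=u$ in (2). Oddness of $u$ gives $\sum_X\bar yu=0$. On $X$, we have $u\mathbb 1_{X'}=(u-\bar y/\alpha)/2$. Moreover, $\sum_X\bar y\bar f=\|\bar f\|_n^2$ by (2). Therefore
$$\langle\bar f,u\rangle_p=\frac{\|\bar f\|_n^2}{2\alpha}-\frac32\langle\bar f,D\rangle_H,\qquad D:=\sum_{x\in X}u(x)K_x.\tag{10}$$

*Step 3: $D$ is small.* Put $\omega(b):=\ell^{-1}u(\ell,b)\mathbb 1_{[0,1]}(b)$. Its total variation is bounded uniformly in $\ell$, so $|\widehat\omega(\xi_2)|^2\le C\min(1,\xi_2^{-2})$. The average of this bound over the circle of radius $r$ is at most $C/r$. By rotation invariance,
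$$\|\mathbb ED\|_H^2=4N^2\ell^2\int\sin^2(\ell\xi_1)|\widehat\omega(\xi_2)|^2\,\mathrm d\lambda\le C\Delta^2\int\min\big(|\xi|,\ell^{-2}|\xi|^{-1}\big)\,\mathrm d\lambda.$$
The part of the last integral over $|\xi|\le R/\eta$ is $o(R)$ by dominated convergence. By (9), the rest is at most $\ell^{-2}\eta q\le2\eta^2R$. By independence and continuity of $K$,
$$\mathbb E\|D-\mathbb ED\|_H^2\le CN\ell^2\,\|K_{(\ell,0)}-K_{(-\ell,0)}\|_H^2=o(\Delta).$$
For large $R$, we conclude that
$$\mathbb E\|D\|_H^2\le C\eta\Delta.\tag{11}$$

*Step 4: $\bar f$ is large.* Let $\Gamma:=\{R<|\xi|\le R/\eta,\ |\xi_2|\le R/2\}$. Under the uniform distribution on the circle of radius $r$, the coordinate $\xi_2$ has density $\pi^{-1}(r^2-\xi_2^2)^{-1/2}$. By (9), the image of $\lambda|_\Gamma$ under $\xi\mapsto\xi_2$ thus has a density between $cq$ and $Cq$ on $[-R/2,R/2]$. With $z_j:=(0,(j-\frac12)/R)$, define
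$$g_j(x):=\int_\Gamma\cos(\xi\cdot(x-z_j))\,\lambda(\mathrm d\xi),\qquad g:=\sum_js_jg_j.$$
Then $\|g_j\|_H^2\le\lambda(\Gamma)\le CRq$, and Plancherel's theorem gives $\int_{\mathbb R}g_j(\pm\ell,b)^2\,\mathrm db\le CRq^2$. Since $Nq\le2$,
$$\mathbb E\sum_j\sum_{x\in X}g_j(x)^2\le CR^2q,\qquad\mathbb E\|g\|_n^2\le CR^2q.\tag{12}$$

By (2), $\langle\bar f,g\rangle_n=\sum_{j,k}s_js_kP_{jk}$, where $P_{jk}:=\alpha\sum_{X_j}|u|g_k$. For $x\in X_j$ and $\xi\in\Gamma$, we have $|\xi\cdot(x-z_j)|\le R\ell/\eta+1/4\le1$ once $R$ is large. Hence $g_j\ge cRq$ on $X_j$, and $P_{jj}\ge c\alpha\ell Nq\ge c\sqrt{Rq}$. By Cauchy–Schwarz and (12), the off-diagonal part of the sum has second moment at most $2\,\mathbb E\sum_{j,k}P_{jk}^2\le CR^2q$.

Markov's inequality now shows that, for large $R$ and with probability at least $1-\delta/2$,
$$\|\bar f\|_n\ge\frac{\langle\bar f,g\rangle_n}{\|g\|_n}\ge\frac{cR^{3/2}\sqrt q}{CR\sqrt q}\ge c\sqrt R\qquad\text{and}\qquad\|D\|_H\le C\sqrt{\eta\Delta},$$
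where the second bound uses (11).

*Step 5: Conclusion.* On this event and for small $\eta$, Equation (10) yields
$$\langle\bar f,u\rangle_p\ge\|\bar f\|_n\sqrt\Delta\,(c-C\sqrt\eta)\ge c\sqrt{R\Delta}=c\,\eta^{-1/2}.$$
The functional $\langle f,u\rangle_p=-\int f\,\partial_1\varphi\,\mathrm dx+\sum_{i\le p}f(t_i)u(t_i)$ is bounded by $C\|f\|_\infty$. Applying Lemma 7 to it gives $\|\widehat f_n-f_0\|_\infty\ge c\eta^{-1/2}-C$ with probability at least $1-\delta$. This exceeds $M$ for small $\eta$. ■

## 8. Convergence of the Posterior

Both proofs use Ville's inequality: a non-negative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$.

**Proof of Proposition 5** Fix $t$ and $n$, and put $w:=k_n(t,\cdot)$, regarded as a function on $\mathbb R$. Then $\widehat f_n(t)=\sum_iw(t_i)y_i$ and $w=K_t-\sum_iw(t_i)K_{t_i}$. In the sense of distributions,
$$w''=w+2\sum_iw(t_i)\delta_{t_i}-2\delta_t.$$
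On a component of $\{w<0\}$, the function $w$ would be concave and tend to zero at both ends, which is impossible. So $w\ge0$, and $w$ is convex and monotone on either side of $t$. Its maximum is $v:=\widehat v_n(t)\le1$. Since $w'$ drops by at most $2$ at $t$, we have $|w'|\le2$. Integrating the equation gives $\sum_iw(t_i)\le1$.

For $f_0\in H$, the bias $|\sum_iw(t_i)f_0(t_i)-f_0(t)|=|\langle f_0,w\rangle_H|$ is at most $\|f_0\|_H\sqrt v$. Since $H$ is dense in $C(T,\mathbb R)$ and $\sum_iw(t_i)\le1$, Equation (1) shows that the bias vanishes uniformly for every continuous $f_0$.

For the noise, fix $\eta\in(0,1)$ and put $h_k:=(1+\eta)^{-k}$ for $k\ge0$. Let $\mathcal I_k$ consist of the closed intervals with endpoints on a grid in $[0,1]$ of mesh at most $(h_k-h_{k+1})/2$. We can arrange that $|\mathcal I_k|\le C_\eta^{k+1}$.

The variables $\xi_i^\pm:=\pm\varepsilon_i+\eta|\varepsilon_i|-2\eta$ have negative mean, so $\mathbb Ee^{\theta\xi_i^\pm}\le1$ for some $\theta>0$. By Ville's inequality and a union bound, there is an almost surely finite $Z\ge0$ with
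$$\sum_{i\le n}\xi_i^\pm\mathbb 1_I(t_i)\le Z(k+1)\qquad\text{for all }n,\ k\text{ and }I\in\mathcal I_k.$$
For each $k$ with $h_k\le v$, the bound on $w'$ lets us choose $I_k\in\mathcal I_k$ with $\{w\ge h_k\}\cap T\subset I_k\subset\{w\ge h_{k+1}\}$. The function $\widetilde w:=\sum_{k:h_k\le v}(h_k-h_{k+1})\mathbb 1_{I_k}$ then satisfies $|w-\widetilde w|\le\eta\widetilde w$ and $\widetilde w\le2w$ on $T$. Therefore
$$\pm\sum_iw(t_i)\varepsilon_i\le\sum_i\widetilde w(t_i)(\xi_i^\pm+2\eta)\le Z\sum_{k:h_k\le v}(k+1)h_k+4\eta.$$
By (1), the last sum vanishes uniformly in $t$. Let $\eta\to0$ along a sequence. ■

**Proof of Theorem 6** *Step 1: The prior.* Let $(g_k)$ be dense in $C(T,\mathbb R)$. Let $\mathcal L_k$ be the lattice generated by $g_1,\dots,g_k$ under pointwise maximum $\vee$ and minimum $\wedge$. It is finite by distributivity. Put $\mathcal L:=\bigcup_k\mathcal L_k$, fix a probability measure $\mu$ on $T$ with full support, and define
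$$D_k(f):=\min_{g\in\mathcal L_k}\int|f-g|\,\mathrm d\mu.$$
Then $D_k$ vanishes exactly on $\mathcal L_k$. The pointwise inequality
$$|f\vee f'-g\vee g'|+|f\wedge f'-g\wedge g'|\le|f-g|+|f'-g'|$$
shows that $D_k(f\vee f')+D_k(f\wedge f')\le D_k(f)+D_k(f')$. Choose $c_k>0$ so large that
$$\sum_{f\in\mathcal L_{k+1}\setminus\mathcal L_k}(1+\|f\|_\infty)\,e^{-c_kD_k(f)/k}\le2^{-k}.$$
Let $\Pi$ have masses $\pi(f)\propto\exp(-\sum_kc_kD_k(f))$ for $f\in\mathcal L$. The sum in the exponent has finitely many non-zero terms, so $\pi>0$ on $\mathcal L$. For all $f,g\in\mathcal L$ and $\theta>0$,
$$\pi(f)\pi(g)\le\pi(f\vee g)\pi(f\wedge g),\qquad\sum_{f\in\mathcal L}(1+\|f\|_\infty)\pi(f)^\theta<\infty.\tag{13}$$

*Step 2: A barrier inequality.* At each $t_i$, the values of $f\vee g$ and $f\wedge g$ are a permutation of those of $f$ and $g$. Hence the posterior masses $\pi_n$ inherit the first property in (13).

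Fix $g\in\mathcal L$ with $g\ge f_0$. The map $f\mapsto(f\vee g,f\wedge g)$ is injective, so
$$\sum_f\|(f-g)_+\|_\infty\,\pi_n(f)\le\sum_{u\ge g}\|u-g\|_\infty\frac{\pi_n(u)}{\pi_n(g)}=\frac1{\pi(g)}\sum_{u\ge g}\|u-g\|_\infty\,\pi(u)R_n(u).\tag{14}$$
Here $R_n(u)$ is the likelihood ratio of $u$ to $g$. With $h:=u-g\ge0$,
$$\log R_n(u)=\sum_{i\le n}\frac{h(t_i)\varepsilon_i-h(t_i)(g-f_0)(t_i)-h(t_i)^2/2}{\sigma^2(t_i)}.$$

*Step 3: Convergence.* Put $\theta:=\min\{1,\min\sigma^2/(2s^2)\}$. Since $h(g-f_0)\ge0$, the assumption on the noise makes
$$R_n(u)^\theta\exp\Big(\frac\theta4\sum_{i\le n}\frac{h(t_i)^2}{\sigma^2(t_i)}\Big)$$
a non-negative supermartingale. By Ville's inequality, its supremum $Z(u)$ satisfies $\mathbb EZ(u)^{1/2}\le2$. If $u\ne g$, recurrent denseness gives $\sum_ih(t_i)^2=\infty$, so $R_n(u)\to0$ almost surely.

The terms of the last sum in (14) are bounded by $a(u):=\|u-g\|_\infty\pi(u)Z(u)^{1/\theta}$. By (13), $\sum_ua(u)^{\theta/2}$ has finite expectation. As $\theta/2\le1$, it follows that $\sum_ua(u)<\infty$ almost surely. By dominated convergence, (14) tends to zero almost surely.

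The same argument with the order reversed gives $\int\|(g'-f)_+\|_\infty\,\Pi_n(\mathrm df)\to0$ for every $g'\in\mathcal L$ with $g'\le f_0$. Given $\epsilon>0$, choose $g,g'\in\mathcal L$ with $f_0-\epsilon\le g'\le f_0\le g\le f_0+\epsilon$. Then
$$\|f-f_0\|_\infty\le\epsilon+\|(f-g)_+\|_\infty+\|(g'-f)_+\|_\infty,$$
and the assertion follows. ■

## 9. Conclusion and Outlook

Under adaptive sampling, dense exploration and a vanishing posterior variance do not imply that a GP has learned the unknown function. In dimension three and higher, no continuous, positive definite kernel restores this implication. A convergence proof for a sequential GP method must therefore use something more, such as the specific sampling rule, a rate of exploration, or growing regularization.

Our designs are constructed for the purpose, and we make no claim that standard acquisition rules behave like them. We also leave open the case of general kernels in dimension two, since Theorem 4 covers only isotropic kernels on planar domains. Finally, the prior of Theorem 6 is not meant for computation. It would be valuable to find a tractable log-supermodular prior with the same guarantee and good contraction rates.

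## Appendix A. Covering Dimension

We use the following facts about separable metric spaces (Hurewicz and Wallman, 1941). The empty set has dimension $-1$. A space has dimension at most $k$ if and only if it has a base of open sets whose boundaries have dimension at most $k-1$. Dimension is monotone under inclusion, and a $d$-manifold has dimension $d$. The *sum theorem* states that a countable union of closed sets of dimension at most $k$ has dimension at most $k$.

**Lemma A.1** *Let $T$ be compact with $\dim T\ge3$. Define its* core *$T_0$ as the set of points around which every closed ball of positive radius has dimension at least three. Then $T_0$ is closed and non-empty, and $\dim(B\cap T_0)\ge3$ for every such ball $B$ centred in $T_0$.*

**Proof** The complement of $T_0$ is open and is covered by countably many closed balls of dimension at most two. By the sum theorem, $\dim(B\cap T_0)\le2$ implies $\dim B\le2$ for every closed $B\subset T$. Apply this to $B=T$ and to balls centred in $T_0$. ■

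The next lemma is a form of Nöbeling's classical projection theorem. We include a proof for completeness.

**Lemma A.2** *Let $B$ be compact with $\dim B\ge3$, and let $g_1,g_2,\ldots\in C(B,\mathbb R)$ separate points. Then $(g_i,g_j,g_k)(B)$ has non-empty interior in $\mathbb R^3$ for some distinct $i,j,k$.*

**Proof** Otherwise, all these images are closed and nowhere dense. By Baire's theorem in $\mathbb R^{\mathbb N}$, there is a sequence $(c_i)$ such that no $x\in B$ satisfies $g_i(x)\in c_i+\mathbb Q$ for three distinct indices. Call $i$ *marked* at $x$ if $g_i(x)\in c_i+\mathbb Q$.

We claim that $\dim D\le k$ whenever $D\subset B$ is closed, a subfamily $(g_i)_{i\in I}$ separates the points of $D$, and at most $k$ indices of $I$ are marked at each point of $D$. For $k=-1$, the set $D$ is empty. For $k\ge0$, compactness shows that finite intersections of sets $\{\alpha<g_i<\beta\}$, with $i\in I$ and $\alpha,\beta\in c_i+\mathbb Q$, form a base of $D$. Their boundaries lie in finite unions of sets $D\cap\{g_i=\gamma\}$ with $\gamma\in c_i+\mathbb Q$. Each of these satisfies the hypothesis with $I\setminus\{i\}$ and $k-1$. Induction and the sum theorem prove the claim.

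Taking $D=B$ and $k=2$ contradicts $\dim B\ge3$. ■
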